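\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Set-Error Bounds for Certified Probabilistic Reachability via Parabolic Frequency Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
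\maketitle

\begin{abstract}
Residual bounds for a parabolic Hamilton--Jacobi--Isaacs equation are known to enclose a terminal-time probabilistic reachable set between an inner and an outer set. We bound the undecided region between the two, for arbitrary Borel targets and prescribed probability thresholds. For games with uncontrolled, uniformly elliptic noise, we first construct terminal envelopes whose gap vanishes with no condition on the target boundary. If the diffusion coefficient is also locally Lipschitz in time and the value is not constant in the state, a value bracket of integrated width $\omega$ on a compact set leaves a volume $O(\omega^\theta)$ undecided, with a problem-dependent $\theta>0$. The main result concerns constant nondegenerate noise, a drift that is a bounded perturbation of a linear map, and a Gaussian initial state with covariance comparable to that of the noise. A bracket of mean width $\omega$ then leaves probability at most $5m^{-1}\exp(-c\sqrt{\log(1/\omega)})$ undecided, where $m$ is the $L^2$ distance from the value to the threshold. The constant $c$ does not depend on the dimension, the target, or the threshold. Among bounds uniform in the target, this rate is optimal up to the value of $c$.
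\end{abstract}

\section{Introduction}
A probabilistic reachable set collects the initial states from which a noisy system can be driven into a target with a required probability. In the terminal-time game studied here, a disturbance tries to place the final state in the target and a controller tries to prevent this. A certificate sorts initial states into three classes: proved reachable, proved unreachable, and undecided. It approximates the reachable set only when the third class is small.

Dynamic programming describes stochastic reachable sets as level sets of a value function \cite{Abate,Esfahani}. With two players, that function solves a Hamilton--Jacobi--Isaacs (HJI) equation \cite{FS,BL}. Liu \cite{Liu} and Mukherjee et al.\ \cite{Mukherjee} bound the error of neural PDE solutions through their residuals. For uncontrolled, uniformly elliptic diffusions, Xue \cite{Xue} proves that polynomial barriers certify every strict upper bound on a finite-horizon exit probability from a smooth bounded domain.

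Our starting point is the certificate of Gim, Yang, and Kim \cite[Theorem~3.1]{GYK}. From one-sided HJI residual bounds it produces a bracket for the game value, and from the bracket an inner and an outer set. It does not estimate the difference between these sets, and there are two obstacles to doing so. First, its terminal envelopes are shown to close only under a boundary-tube assumption, and for some closed targets its inner set is always empty. Second, a narrow value bracket leaves a large region undecided wherever the value is nearly flat at the threshold. In level-set estimation, such flatness is usually excluded by a margin hypothesis \cite{Polonik}.

Flatness can instead be limited by unique continuation. In a fixed dimension, sublevel-set estimates are available for elliptic equations \cite{GL,LM}, and Escauriaza, Fern\'andez, and Vessella \cite{EFV} prove doubling inequalities for parabolic ones. The dimension-free estimates of Carbery and Wright \cite{CW} and of Nazarov, Sodin, and Volberg \cite{NSV} concern polynomials and analytic functions. Game values need not be analytic, since the Hamiltonian is only Lipschitz in the gradient.

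We strengthen the certificate of \cite{GYK} to a quantitative approximation theorem for the sets themselves. Diffusion envelopes remove the tube assumption. A H\"older bound for the undecided volume, valid for locally Lipschitz diffusion coefficients and nonconstant values, is then deduced from \cite{EFV}. The principal contribution is a dimension-free bound for additive noise, linear-plus-bounded drift, and Gaussian initial states, together with a matching lower bound. Its only nondegeneracy requirement is a positive $L^2$ distance between the value and the threshold.

The dimension-free proof uses the parabolic frequency of Poon \cite{Poon}, with a center that diffuses slowly while the scale shrinks. This motion forces the frequency to decay on average. The idea is related to the frequency-drop arguments of Naber and Valtorta \cite{NV} and to Eldan's stochastic localization \cite{Eldan}. We are not aware of an earlier dimension-free sublevel-set estimate for parabolic equations with merely bounded drift.

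\section{Reachability game and diffusion envelopes}\label{sec:game}
The target indicator is replaced by continuous payoffs obtained from the last instants of the noise.

\subsection{Controlled diffusion and reachable sets}
For a Brownian motion $W$, consider the $\R^d$-valued state
\[
 dX_s=f(s,X_s,a_s,b_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x,\quad t\le s\le T.
\]
The following hypothesis on the dynamics, which is that of \cite{GYK}, holds throughout.

\begin{assumption}\label{ass:dyn}
The actions range over nonempty compact metric spaces $A$ and $B$. The maps $f$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in their other arguments. For some $\lambda>0$, the matrix $\Sigma=\sigma\sigma^\top$ satisfies $\Sigma\succeq\lambda\Id$.
\end{assumption}

Controls $a\in\mathcal A_t$ and disturbances are progressively measurable for the augmented filtration $(\mathcal F_s)$ of the Brownian increments after $t$. Let $\Gamma_t$ be the set of nonanticipative maps from controls to disturbances. For a Borel target $\mathcal G\subset\R^d$, put
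\[
 v(t,x)=\sup_{\gamma\in\Gamma_t}\inf_{a\in\mathcal A_t}\Prob\bigl(X_T^{t,x;a,\gamma[a]}\in\mathcal G\bigr).
\]
For $\delta\in(0,1]$, the reachable set $R_\delta(t)$ consists of the states $x$ for which one strategy $\gamma$ makes this probability at least $1-\delta$ for all $a$. The definition of a supremum gives
\begin{equation}\label{eq:levels}
 \{v(t,\cdot)>1-\delta\}\subset R_\delta(t)\subset\{v(t,\cdot)\ge1-\delta\}.
\end{equation}

The next hypothesis is used only where it is named.

\begin{assumption}\label{ass:add}
The matrix $\sigma$ is constant. There are a matrix $M$ and constants $\kappa,L\ge0$ such that, for all $(t,x,a,b)$,
\[
 \bigl|\Sigma^{-1/2}\bigl(f(t,x,a,b)-Mx\bigr)\bigr|\le\kappa,\qquad
 -L\Sigma\preceq M\Sigma+\Sigma M^\top\preceq L\Sigma .
\]
\end{assumption}

It covers the scalar and 4D examples of \cite{GYK}, and the 10D example if the tangent is given a bounded Lipschitz extension. It does not cover the Air3D example.

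\subsection{HJI equation and envelope pairs}
Set
\[
 H(t,x,p)=\min_{a\in A}\max_{b\in B}f(t,x,a,b)\cdot p,\qquad
 \mathcal H[u]=\partial_tu+H(t,x,\nabla u)+\tfrac12\Tr(\Sigma D^2u).
\]
With this order of optimization, the Isaacs condition is not needed. When it holds, $\mathcal H$ is the operator of \cite{GYK}.

We use two standard facts \cite{FS,BL,CIL,Sirbu}. Let $T_0\le T$, and let $V^\psi$ be the value of the game with payoff $\psi(X_{T_0})$. First, for bounded continuous $\psi$, the function $V^\psi$ is a bounded continuous viscosity solution of $\mathcal H[u]=0$ with $u(T_0,\cdot)=\psi$. The passage from Lipschitz to continuous payoffs follows by locally uniform approximation and the bound
\begin{equation}\label{eq:moment}
 \E\sup_{t\le s\le T}|X_s|^2\le C(1+|x|^2),
\end{equation}
which is uniform over the actions. Second, comparison holds: a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution if it does so at $T_0$. Subsolutions correspond to $\mathcal H[u]\ge0$.

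\begin{definition}\label{def:env}
Bounded continuous functions $(g^-,g^+)$ form an envelope pair at time $T_0$ if
\[
 g^-(X_{T_0})\le\Prob(X_T\in\mathcal G\mid\mathcal F_{T_0})\le g^+(X_{T_0})\quad\text{a.s.}
\]
for all admissible actions and all initial conditions with $t\le T_0$.
\end{definition}

Strategies can be restricted to $[t,T_0]$ and extended from that interval. Taking expectations, then the infimum and the supremum, therefore gives
\begin{equation}\label{eq:order}
 V^{g^-}\le v\le V^{g^+}\qquad\text{on }[0,T_0]\times\R^d.
\end{equation}
The envelopes of \cite{GYK} are a pair at $T_0=T$. Their lower member vanishes identically when $\mathcal G$ has empty interior. For a Cantor set of positive length, they certify no positive lower bound, although Brownian motion ends in that set with positive probability.

\subsection{Envelope gap}
Let $X^0$ solve $dX^0_s=MX^0_s\,ds+\sigma(s,X^0_s)\,dW_s$, where $M=0$ unless Assumption~\ref{ass:add} is imposed. For $0<h<T$, define
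\[
 p_h(x)=\Prob(X_T^0\in\mathcal G\mid X^0_{T-h}=x),\qquad g_h^\pm=p_h\pm e_h .
\]
Under Assumption~\ref{ass:add}, take $e_h=\kappa\sqrt h/2$. Otherwise take $e_h(x)=\min\{1,C_0(1+|x|)\sqrt h\}$.

\begin{proposition}\label{prop:env}
There are constants $C_0,C$, depending only on the dynamics and $T$, such that for every Borel target $(g_h^-,g_h^+)$ is an envelope pair at time $T-h$ and
\[
 0\le V^{g_h^+}(t,x)-V^{g_h^-}(t,x)\le C(1+|x|)\sqrt h .
\]
Under Assumption~\ref{ass:add}, the difference equals $\kappa\sqrt h$.
\end{proposition}

Appendix~\ref{app:env} contains the proof. Letting $h\downarrow0$ in \eqref{eq:order} and using viscosity stability shows that $v$ is a continuous viscosity solution of $\mathcal H[v]=0$ on $[0,T)\times\R^d$.

\section{Reachable-set certificates with error bounds}\label{sec:cert}
The certificate below encloses the reachable set and limits the size of the region that the enclosure leaves undecided.

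\subsection{Main certificate}
Write $|E|$ for the Lebesgue measure of a set $E$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:dyn} hold, let $\mathcal G$ be Borel, and let $(g^-,g^+)$ be an envelope pair at time $T_0$. Let $\underline u,\overline u\in C([0,T_0]\times\R^d)\cap C^{1,2}([0,T_0)\times\R^d)$ be bounded and satisfy, for constants $\eta_\pm\ge0$,
\[
 \underline u(T_0,\cdot)\le g^-,\qquad \overline u(T_0,\cdot)\ge g^+,\qquad
 \mathcal H[\underline u]\ge-\eta_-,\qquad \mathcal H[\overline u]\le\eta_+ .
\]
Fix $t<T_0$ and set
\[
\begin{aligned}
 \underline U&=\underline u(t,\cdot)-\eta_-(T_0-t),&\qquad R_\delta^{\rm in}&=\{\underline U>1-\delta\},\\
 \overline U&=\overline u(t,\cdot)+\eta_+(T_0-t),& R_\delta^{\rm out}&=\{\overline U\ge1-\delta\}.
\end{aligned}
\]
The following hold for all $\delta\in(0,1]$ and $\omega\in(0,1)$.
\begin{enumerate}
\item[(i)] $\underline U\le v(t,\cdot)\le\overline U$ and $R_\delta^{\rm in}\subset R_\delta(t)\subset R_\delta^{\rm out}$.

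\item[(ii)] Suppose that $\sigma$ is locally Lipschitz in time and state, and that $v(t,\cdot)$ is not constant. If $K$ is compact and $\int_K(\overline U-\underline U)\,dx\le\omega$, then
\[
 \bigl|K\cap(R_\delta^{\rm out}\setminus R_\delta^{\rm in})\bigr|\le C\omega^\theta .
\]
The constants $C,\theta>0$ depend on the game, the target, $t$, and $K$, but not on $\delta$, the envelopes, or the candidates.

\item[(iii)] Suppose that Assumption~\ref{ass:add} holds. Let $\mu$ be a Gaussian measure whose covariance lies between $\ell^{-1}\Sigma$ and $\ell\Sigma$, and suppose that
$m:=\|v(t,\cdot)-(1-\delta)\|_{L^2(\mu)}>0$.
If $\int(\overline U-\underline U)\,d\mu\le\omega$, then
\begin{equation}\label{eq:main}
 \mu\bigl(R_\delta^{\rm out}\setminus R_\delta^{\rm in}\bigr)\le\frac5m\exp\Bigl(-c\sqrt{\log(1/\omega)}\Bigr).
\end{equation}
The constant $c>0$ depends only on $\kappa$, $L$, $\ell$, and $T-t$.
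\end{enumerate}
\end{theorem}

For the envelopes of \cite{GYK}, part (i) is their certificate, and we use their comparison argument for it. Parts (ii) and (iii) rest on the following estimates for the value.

\begin{proposition}\label{prop:small}
Let $\eps\in(0,1)$ and $E_\eps=\{x:|v(t,x)-(1-\delta)|<\eps\}$.
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:main}(ii), $|K\cap E_\eps|\le C\eps^{\theta_0}$.
\item[(b)] In the setting of Theorem~\ref{thm:main}(iii), $\mu(E_\eps)\le3m^{-1}\exp(-c_0\sqrt{\log(1/\eps)})$.
\end{enumerate}
Here $\theta_0,c_0\in(0,1]$, and the constants have the dependence stated in the theorem.
\end{proposition}

Part (a) is proved in Appendix~\ref{app:local}, and part (b) in Section~\ref{sec:freq}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As functions of $(s,x)$, the corrected candidates $\underline u-\eta_-(T_0-s)$ and $\overline u+\eta_+(T_0-s)$ are a subsolution and a supersolution. By comparison, the first is at most $V^{g^-}$ and the second is at least $V^{g^+}$. Now \eqref{eq:order} and \eqref{eq:levels} give (i).

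At a point of $R_\delta^{\rm out}\setminus R_\delta^{\rm in}$, both $v$ and $1-\delta$ belong to $[\underline U,\overline U]$. Hence
\[
 R_\delta^{\rm out}\setminus R_\delta^{\rm in}\subset E_{\sqrt\omega}\cup\{\overline U-\underline U\ge\sqrt\omega\}.
\]
By Markov's inequality, the last set has measure at most $\sqrt\omega$ in either setting. Proposition~\ref{prop:small}(a) gives (ii) with $\theta=\theta_0/2$. Part (b) gives (iii) with $c=c_0/\sqrt2$, because $\sqrt\omega\le2\exp(-c\sqrt{\log(1/\omega)})$ for $c\le1$.
\end{proof}

The nondegeneracy conditions can be checked from the bracket. Disjoint brackets at two states show that $v(t,\cdot)$ is not constant, and
\[
 m\ge\bigl\|\dist\bigl(1-\delta,[\underline U,\overline U]\bigr)\bigr\|_{L^2(\mu)}.
\]
Moreover, $m$ is at least the standard deviation of $v(t,\cdot)$ under $\mu$, which does not depend on $\delta$.

The proofs of (ii) and (iii) use only the bracket. They therefore also apply to the bounded-domain certificate \cite[Corollary~3.2]{GYK}, extended by the bounds $0$ and $1$ outside its domain. In the setting of (ii), the three sets in \eqref{eq:levels} agree up to a null set, whether or not an optimal strategy exists.

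\subsection{Bounds in terms of the residual}
With diffusion envelopes, two-sided residual bounds control the set error for every Borel target.

\begin{corollary}\label{cor:res}
In Theorem~\ref{thm:main}, use the pair $(g_h^-,g_h^+)$ with $h\le\eta^2$, and take $\eta_\pm=\eta$. Suppose also that
\[
 |\mathcal H[\underline u]|,\ |\mathcal H[\overline u]|,\ |\underline u(T-h,\cdot)-g_h^-|,\ |\overline u(T-h,\cdot)-g_h^+|\ \le\ \eta .
\]
In the setting of (ii), the undecided volume in $K$ is at most $C\eta^\theta$. In the setting of (iii), \eqref{eq:main} holds with $\omega=(2+4T+\kappa)\eta$, provided this number is less than one.
\end{corollary}

\begin{proof}
The function $\overline u-\eta-\eta(T-h-s)$ is a subsolution lying below $g_h^+$ at time $T-h$. Thus $\overline U\le V^{g_h^+}(t,\cdot)+(1+2T)\eta$. In the same way, $\underline U\ge V^{g_h^-}(t,\cdot)-(1+2T)\eta$. Proposition~\ref{prop:env} now bounds $\overline U-\underline U$, and the theorem applies.
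\end{proof}

\subsection{Optimality of the rate}
By Fubini's theorem, the undecided probability is at most $\omega$ on average over $\delta$. At a prescribed threshold, the slower rate in \eqref{eq:main} cannot be avoided, even for scalar Brownian motion.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $f=0$, $\sigma=1$, $T=1$, $t=0$, $\delta=1/2$, and $\mu=N(0,1)$. For each $\eta\in(0,e^{-4}]$ there are closed targets $\mathcal G_+,\mathcal G_-$, both with $m\ge1/10$, and one pair of candidates that satisfies the hypotheses of Corollary~\ref{cor:res} for both, such that
\[
 \mu\bigl(R_{1/2}(0;\mathcal G_+)\setminus R_{1/2}(0;\mathcal G_-)\bigr)\ge\frac1{500}\exp\Bigl(-5\sqrt{\log(1/\eta)}\Bigr).
\]
Any inner and outer sets valid for all targets compatible with these candidates and this tolerance therefore differ by at least that measure.
\end{proposition}

\begin{proof}
Let $k=\lceil\sqrt{\log(1/\eta)}\rceil\ge2$ and
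\[
 F(z)=e^{-z^2/8}\Bigl(1-\frac{z^2}{8k}\Bigr)^k,\qquad z\in\mathbb C .
\]
Then $|F(x+iy)|\le e^{y^2/4}$. Let $Z,Z'$ be independent standard normal variables. The function $g(x)=\frac12+\frac14\E F(x+iZ)$ is real, and $|g-\frac12|\le\sqrt2/4$. Put $u(s,x)=\E g(x+\sqrt{1-s}\,Z')$, so that $\mathcal H[u]=0$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives $u(0,\cdot)=\frac12+\frac14F$.

Take $h=\eta^2$ and partition $\R$ into intervals of length $b=\eta\sqrt h/8$. In each interval keep the closed initial segment whose length is the integral of $g\pm\eta/4$ over that interval. These segments form a closed set $\mathcal G_\pm$. The function $\1_{\mathcal G_\pm}-(g\pm\eta/4)$ has a primitive bounded by $b$. Its convolution with a Gaussian density of variance at least $h$ is therefore bounded by $b/\sqrt h=\eta/8$. The two values $v_\pm$ thus satisfy
\[
 |v_\pm-(u\pm\eta/4)|\le\eta/8\qquad\text{on }[0,1-h]\times\R .
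\]
Here $M=0$ and $\kappa=0$, so both envelopes equal $v_\pm(1-h,\cdot)$. The candidates $\underline u=u-\eta/2$ and $\overline u=u+\eta/2$ meet all the hypotheses for both targets. Since $F\ge\frac78e^{-1/8}$ on $[-1,1]$, we also have $m\ge1/10$.

On the interval $[\sqrt{8k}-e^{-k},\sqrt{8k}]$ we have $0\le1-x^2/(8k)\le e^{-k}/2$, and hence $0\le F\le\eta/4$. It follows that $v_-(0,\cdot)<\frac12<v_+(0,\cdot)$ there. The $\mu$-measure of this interval is at least $e^{-5k}/\sqrt{2\pi}$, which gives the bound.
\end{proof}

Repeating the construction with $F=0$ produces the reachable sets $\R$ and $\emptyset$. Some dependence on $m$ in \eqref{eq:main} is therefore necessary.

\section{Frequency estimate with a diffusing center}\label{sec:freq}
Proposition~\ref{prop:small}(b) follows from an estimate for smooth solutions of a parabolic differential inequality.

\begin{theorem}\label{thm:freq}
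Let $S(r)$, $0\le r\le\tau$, be a smooth family of positive definite matrices with $S(0)=\Id$ and $-LS\preceq S'\preceq LS$. Let $w:[0,\tau]\times\R^d\to[-1,1]$ be smooth with bounded derivatives, and suppose that
\begin{equation}\label{eq:ineq}
 \mathcal R:=\partial_rw+\tfrac12\Tr(SD^2w)\quad\text{satisfies}\quad \mathcal R^2\le\kappa^2\,S\nabla w\cdot\nabla w .
\end{equation}
Let $\mu$ be Gaussian with covariance between $\ell^{-1}\Id$ and $\ell\,\Id$, and let $m=\|w(0,\cdot)\|_{L^2(\mu)}>0$. Then, for $\eps\in(0,1)$,
\[
 \mu\{|w(0,\cdot)|<\eps\}\le\frac3m\exp\Bigl(-c_0\sqrt{\log(1/\eps)}\Bigr),
\]
where $c_0=r_0/(25000\,\ell)$, $r_0=\min\{\tau,\ell^{-1},(2\Lambda+1)^{-1}\}$, and $\Lambda=3L+2\kappa^2$.
\end{theorem}

\subsection{Gaussian averages}
Fix $N\ge1$ and put
\[
 \alpha=\frac1{100N},\qquad Q(r)=(1+\alpha)\int_0^rS(\rho)\,d\rho,\qquad
 \mathcal L=-\partial_r+\frac\alpha2\Tr\bigl(S(r)D_x^2\bigr).
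\]
For $0<r\le r_0$, let $\av{F}(r,x)$ be the average of $F(r,\cdot)$ under $N(x,Q(r))$. Spatial derivatives commute with this average, and $Q'=(1+\alpha)S$. Hence
\begin{equation}\label{eq:commute}
 \mathcal L\av F=-\av{\partial_rF+\tfrac12\Tr(SD^2F)}.
\end{equation}
Define $I=\av{w^2}\le1$ and $\mathcal D=\av{S\nabla w\cdot\nabla w}$. By \eqref{eq:commute} and \eqref{eq:ineq},
\begin{equation}\label{eq:LI}
 \mathcal LI=-\mathcal D-2\av{w\mathcal R}\le-\tfrac12\mathcal D+2\kappa^2I .
\end{equation}

Let $Y_r$ be a continuous Gaussian process, run from $r=r_0$ down to $r=0$, with independent centered increments of covariance $\alpha S(r)\,dr$. Since $\alpha\int_0^{r_0}S\preceq\ell^{-1}\Id$, we can choose the Gaussian starting point $Y_{r_0}$, independent of the increments, so that $Y_0$ has law $\mu$. All stopping times and supermartingales below refer to decreasing $r$. The space--time generator of $(r,Y_r)$ is $\mathcal L$, and $I(r,Y_r)\to w(0,Y_0)^2$ as $r\downarrow0$.

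By \eqref{eq:LI}, $e^{2\kappa^2r}I(r,Y_r)$ is a bounded supermartingale. As $e^{2\kappa^2r_0}\le2$,
\begin{equation}\label{eq:mean}
 \E I(r,Y_r)\ge m^2/2,\qquad0<r\le r_0 .
\end{equation}
In particular $w(r,\cdot)\not\equiv0$, so $I>0$ everywhere. The frequency
\[
 n(r,x)=r\mathcal D/I
\]
is thus a smooth nonnegative function on $(0,r_0]\times\R^d$.

\subsection{Frequency decay}
The motion of the center contributes a negative drift to $n$. This drift compensates for the growth of a small negative power of $I$.

\begin{lemma}\label{lem:bellman}
The function
\[
 \Psi=\exp\Bigl(e^{\Lambda r}n+\frac\alpha{10}\bigl(\kappa^2r-\log I\bigr)\Bigr)
\]
satisfies $\mathcal L\Psi\le0$ at every point of $(0,r_0]\times\R^d$ where $n\le N$.
\end{lemma}

\begin{proof}
Fix such a point $(r,x)$. A constant linear change of coordinates, with $S$ and $Q$ transformed as covariances, preserves $I$, $\mathcal D$, $\mathcal L$, and the bound on $S'$. We may therefore assume that $S=\Id$ at this value of $r$. Since $Lr\le1/6$,
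\begin{equation}\label{eq:Q}
 (1+\alpha)re^{-Lr}\Id\preceq Q\preceq2r\,\Id .
\end{equation}
Let $\mathcal N=-\Delta+Q^{-1}(y-x)\cdot\nabla$ act in the integration variable $y$. Gaussian integration by parts and direct differentiation give, for $\xi\in\R^d$,
\begin{equation}\label{eq:OU}
 \av{F\mathcal NG}=\av{\nabla F\cdot\nabla G},\qquad
 \partial_\xi\mathcal N-\mathcal N\partial_\xi=\partial_{Q^{-1}\xi}.
\end{equation}
Together these imply $\av{(\mathcal Nw)^2}=\av{|D^2w|^2}+\av{Q^{-1}\nabla w\cdot\nabla w}$, with the Frobenius norm on matrices. Introduce
\[
 \varphi=\frac{w}{\sqrt I},\qquad \mathcal E=\frac{\mathcal R}{\sqrt I},\qquad
 \psi=r\mathcal N\varphi-n\varphi,\qquad J=\av{\psi^2},\qquad\zeta=\nabla_x\log I .
\]
Then
\[
 \av{\varphi^2}=1,\qquad r\av{|\nabla\varphi|^2}=n,\qquad
 J=r^2\av{(\mathcal N\varphi)^2}-n^2,\qquad r^2\av{\mathcal E^2}\le\kappa^2rn .
\]

\emph{Step 1: spatial derivatives.}
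We have $\nabla_xI=2\av{w\nabla w}$ and $\nabla_x\mathcal D=2\av{(\mathcal Nw)\nabla w}$. Thus $\zeta=2\av{\varphi\nabla\varphi}$ and $\nabla n=2\av{\psi\nabla\varphi}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:grad}
 r|\zeta|^2\le4n,\qquad r|\nabla n|^2\le4NJ .
\end{equation}
We also need to bound $\zeta$ by $J$. The following commutator estimate is a form of the number--phase uncertainty relation for the harmonic oscillator \cite{CN}. Let $\chi(y)=\xi\cdot Q^{-1}(y-x)$, so that $\av{\partial_\xi F}=\av{\chi F}$. From \eqref{eq:OU},
\[
 r\av{\varphi\,\partial_{Q^{-1}\xi}\varphi}
 =\av{\varphi\,\partial_\xi\psi}-\av{\psi\,\partial_\xi\varphi}
 =\av{\psi(\chi\varphi-2\partial_\xi\varphi)}.
\]
Since $\av{\chi\,\partial_\xi(\varphi^2)}=\av{\chi^2\varphi^2}-\xi\cdot Q^{-1}\xi$, we have
\[
 \av{(\chi\varphi-2\partial_\xi\varphi)^2}
 =-\av{\chi^2\varphi^2}+2\xi\cdot Q^{-1}\xi+4\av{(\partial_\xi\varphi)^2}.
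\]
If $\zeta\ne0$, take $\xi=Q\zeta/|\zeta|$. The last two displays and \eqref{eq:Q} give $(r|\zeta|/2)^2\le J(4r+16rn)$. In all cases, then, $r|\zeta|^2\le80NJ$. Combining this with \eqref{eq:grad} yields
\begin{equation}\label{eq:cross}
 \alpha r|\nabla n||\zeta|\le\sqrt{320}\,\alpha NJ\le J/4 .
\end{equation}

\emph{Step 2: drift of the frequency.}
Apply \eqref{eq:commute} to $S\nabla w\cdot\nabla w$, and then use \eqref{eq:OU}:
\[
\begin{aligned}
 \mathcal L\mathcal D&=-\av{|D^2w|^2}-\av{S'\nabla w\cdot\nabla w}-2\av{\nabla w\cdot\nabla\mathcal R}\\
 &=-\av{(\mathcal Nw)^2}+\av{(Q^{-1}-S')\nabla w\cdot\nabla w}-2\av{\mathcal R\,\mathcal Nw}.
\end{aligned}
\]
The quotient rule reads $\mathcal Ln=(-\mathcal D+r\mathcal L\mathcal D-n\mathcal LI)/I-\alpha\nabla n\cdot\zeta$. With the identity in \eqref{eq:LI}, it becomes
\[
 r\mathcal Ln=-J-n+r^2\av{(Q^{-1}-S')\nabla\varphi\cdot\nabla\varphi}-2r\av{\mathcal E\psi}-\alpha r\nabla n\cdot\zeta .
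\]
By \eqref{eq:Q}, the second and third terms sum to at most
\[
 \Bigl(-1+\frac{e^{Lr}}{1+\alpha}+Lr\Bigr)n\le\Bigl(-\frac\alpha2+3Lr\Bigr)n .
\]
The fourth is at most $J/2+2\kappa^2rn$, and the fifth is bounded by \eqref{eq:cross}. Hence $r\mathcal Ln\le-J/4-\alpha n/2+\Lambda rn$, and so
\begin{equation}\label{eq:decay}
 r\mathcal L(e^{\Lambda r}n)\le-\frac J4-\frac\alpha2n .
\end{equation}

\emph{Step 3: the exponential.}
By \eqref{eq:LI} and \eqref{eq:grad},
\[
 r\mathcal L(\kappa^2r-\log I)=-\kappa^2r+n+2r\av{\varphi\mathcal E}+\frac\alpha2r|\zeta|^2\le3n,
\]
because $2r\av{\varphi\mathcal E}\le2\kappa\sqrt{rn}\le\kappa^2r+n$. Since $e^{2\Lambda r}\le3$, the bounds \eqref{eq:grad} also give
\[
 \frac{\alpha r}2\Bigl|e^{\Lambda r}\nabla n-\frac\alpha{10}\zeta\Bigr|^2\le12\alpha NJ+\frac{\alpha^3}{25}n\le\frac J4+\frac\alpha{10}n .
\]
Adding these contributions to \eqref{eq:decay}, we obtain
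\[
 \frac{r\mathcal L\Psi}{\Psi}\le\Bigl(-\frac12+\frac3{10}+\frac1{10}\Bigr)\alpha n\le0 .\qedhere
\]
\end{proof}

\subsection{Small-value estimate}
We find a scale at which the frequency is moderate and apply the lemma from that scale down to zero.

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Choose $N=\sqrt{\log(1/\eps)/500}$. If $N<1$, the claimed bound exceeds one, so assume $N\ge1$. Put
\[
 r_1=r_0/2,\qquad I_1=I(r_1,Y_{r_1}),\qquad \beta=\frac{r_0}{16\ell}\le\frac1{16},\qquad s=2^{-N/16}.
\]

\emph{Step 1: $I_1$ is rarely small.}
We have $Q(r_1)\succeq(r_0/4)\Id$. Apply Cauchy--Schwarz to the likelihood ratio of two translates of a Gaussian measure, and use $w^4\le w^2$. This gives
\begin{equation}\label{eq:harnack}
 I(r_1,x')^2\le I(r_1,x)\exp\bigl(4|x-x'|^2/r_0\bigr).
\end{equation}
The law $\nu$ of $Y_{r_1}$ is Gaussian with covariance at most $\ell\,\Id$. Gaussian concentration \cite{Maurey} states that
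\[
 \nu(E)\nu(E')\le\exp\bigl(-\dist(E,E')^2/(4\ell)\bigr)
\]
for Borel sets $E,E'$. Take $E=\{I(r_1,\cdot)\le s\}$ and $E'=\{I(r_1,\cdot)\ge m^2/4\}$. By \eqref{eq:mean} and $I\le1$, we have $\nu(E')\ge m^2/4$. By \eqref{eq:harnack}, $\dist(E,E')^2\ge(r_0/4)\log(m^4/(16s))$. Therefore
\begin{equation}\label{eq:tail}
 \Prob(I_1\le s)\le\frac4{m^2}\Bigl(\frac{16s}{m^4}\Bigr)^\beta\le5m^{-3}s^\beta .
\end{equation}

\emph{Step 2: a good starting scale.}
Let $\rho_1$ be the largest $r\in[r_1,r_0]$ with $n(r,Y_r)\le N/4$, and let $\rho_1=r_1$ if there is none. This is a stopping time. Let $\Omega_1$ be the event that $n\le N/4$ and $I\ge e^{-N}$ at $(\rho_1,Y_{\rho_1})$. By \eqref{eq:LI},
\[
 I(r,Y_r)\exp\Bigl(2\kappa^2r+\int_r^{r_0}\frac{n(\rho,Y_\rho)}{2\rho}\,d\rho\Bigr)
\]
is a nonnegative supermartingale whose initial value is at most $2$.

Outside $\Omega_1$ there are two cases. If $n>N/4$ throughout $[r_1,r_0]$, this supermartingale is at least $2^{N/8}I_1$ at $r_1$. Otherwise $I(\rho_1,Y_{\rho_1})<e^{-N}$, and the conditional expectation of $I_1$ at time $\rho_1$ is at most $2e^{-N}$. Thus
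\[
 \E[I_1\1_{\Omega_1^c}]\le2\cdot2^{-N/8}+2e^{-N}\le4s^2 .
\]
Markov's inequality and \eqref{eq:tail} give $\Prob(\Omega_1^c)\le4s+5m^{-3}s^\beta$.

\emph{Step 3: descent to scale zero.}
On $\Omega_1$,
\[
 \log\Psi(\rho_1,Y_{\rho_1})\le\frac{\sqrt e}4N+\frac{N+1}{1000N}\le\frac N2 .
\]
Start $\Psi(r,Y_r)$ at $\rho_1$ and stop it if $n$ reaches $N$. By Lemma~\ref{lem:bellman}, the result is a nonnegative local supermartingale. It reaches the level $e^N$ whenever $|w(0,Y_0)|<\eps$. Indeed, if $n$ reaches $N$, then $\Psi\ge e^N$ at that time because $I\le1$. If not, then for all small $r$,
\[
 \Psi\ge I^{-\alpha/10}>\eps^{-\alpha/5}=e^N .
\]
The maximal inequality gives $\Prob(\Omega_1\cap\{|w(0,Y_0)|<\eps\})\le e^{-N/2}$. Altogether,
\[
 \mu\{|w(0,\cdot)|<\eps\}\le e^{-N/2}+4s+5m^{-3}s^\beta\le10m^{-3}2^{-\beta N/16}.
\]
A probability is at most its cube root, so the left side is at most $3m^{-1}2^{-\beta N/48}$. Substituting $\beta$ and $N$ completes the proof.
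\end{proof}

\subsection{Application to the game value}
A linear change of variables removes the unbounded part of the drift, and smoothing supplies the required regularity.

\begin{proof}[Proof of Proposition~\ref{prop:small}(b)]
Let $\tau=(T-t)/2$ and $h<\tau$. The value $z=V^{p_h}$ with horizon $T-h$ satisfies $|z-v|\le\kappa\sqrt h/2$ by Proposition~\ref{prop:env} and \eqref{eq:order}. For $0\le r\le T-h-t$, put
\[
 P(r)=e^{rM}\Sigma^{1/2},\qquad S=P^{-1}\Sigma P^{-\top},\qquad w(r,y)=z(t+r,P(r)y)-(1-\delta).
\]
Then $S(0)=\Id$, and $S'=-P^{-1}(M\Sigma+\Sigma M^\top)P^{-\top}$ lies between $-LS$ and $LS$. The image of $\mu$ under $\Sigma^{-1/2}$ has covariance between $\ell^{-1}\Id$ and $\ell\,\Id$. In the viscosity sense,
\begin{equation}\label{eq:transformed}
 \partial_rw+\tfrac12\Tr(SD^2w)+G(r,y,S^{1/2}\nabla w)=0,
\end{equation}
where $G$ is continuous, $\kappa$-Lipschitz in its last argument, and zero when that argument is zero. Equation \eqref{eq:transformed} inherits comparison from $\mathcal H$. Its terminal datum is smooth with bounded derivatives, since $p_h$ is a Gaussian convolution composed with a linear map.

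Mollify $G$ in all variables, subtract the value at zero gradient, and multiply by a smooth cutoff in $y$ with values in $[0,1]$. This gives smooth functions $G_j\to G$, locally uniformly, that are $\kappa$-Lipschitz in the gradient, vanish at zero gradient, and have compact support in $y$. By standard semilinear parabolic theory \cite{LSU}, the equation with $G_j$ and the same terminal datum has a smooth solution $w_j$ with bounded derivatives. The maximum principle gives $|w_j|\le1$, and $w_j$ satisfies \eqref{eq:ineq}. Viscosity stability and comparison give $w_j\to w$ locally uniformly.

Apply Theorem~\ref{thm:freq} to $w_j$ on $[0,\tau]$. Let $j\to\infty$ and then $h\downarrow0$. The $L^2$ norms converge to $m$ by dominated convergence, and Fatou's lemma transfers the bound to the strict sublevel set $E_\eps$.
\end{proof}

\section{Conclusion}
Residual certificates control the error of probabilistic reachable sets without a tube assumption on the target or a margin assumption at the threshold. For uniformly elliptic, locally Lipschitz noise and a nonconstant value, the undecided volume in a compact set decays as a power of the bracket width. For additive noise, linear-plus-bounded drift, and Gaussian initial states, the worst-case rate at a fixed $L^2$ distance from the threshold is $\exp(-\Theta(\sqrt{\log(1/\omega)}))$, uniformly in the dimension. The constant $c_0$ obtained here is too small for numerical use, and we do not prove a dimension-free bound for state-dependent noise.

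\appendix
\numberwithin{equation}{section}

\section{Proof of the envelope gap bound}\label{app:env}
During a short final interval, the players can change the law of the state only slightly in total variation.

\begin{proof}[Proof of Proposition~\ref{prop:env}]
The uniformly elliptic diffusion $X^0$ is strong Feller \cite{SV}, so $p_h$ is continuous. Fix admissible actions and set, for $s\in[T-h,T]$,
\[
 \vartheta_s=\sigma^\top\Sigma^{-1}\bigl(f(s,X_s,a_s,b_s)-MX_s\bigr).
\]
Then $|\vartheta_s|\le k(X_s)$, where $k(x)=C(1+|x|)$ in general and $k=\kappa$ under Assumption~\ref{ass:add}. Set $\vartheta$ to zero after the first time in $[T-h,T]$ at which $|X|\ge R$. Let $\Prob_R$ have as its density the stochastic exponential of $-\int_{T-h}^{\cdot}\vartheta_s\cdot dW_s$ at time $T$.

The measures $\Prob_R$ and $\Prob$ agree on $\mathcal F_{T-h}$. By Girsanov's theorem, under $\Prob_R$ the state follows the equation of $X^0$ from $T-h$ until the stopping time. By uniqueness in law, the relative entropy of $\Prob_R$ with respect to $\Prob$, conditional on $\mathcal F_{T-h}$, is at most $\frac12q_h(X_{T-h})$, where
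\[
 q_h(x)=\E\Bigl[\int_{T-h}^Tk(X_s^0)^2\,ds\Bigm|X^0_{T-h}=x\Bigr].
\]
Pinsker's inequality gives
\[
 \bigl|\Prob(X_T\in\mathcal G\mid\mathcal F_{T-h})-\Prob_R(X_T\in\mathcal G\mid\mathcal F_{T-h})\bigr|\le\tfrac12\sqrt{q_h(X_{T-h})}.
\]
Because $X^0$ does not explode, the second probability tends to $p_h(X_{T-h})$ as $R\to\infty$. Under Assumption~\ref{ass:add}, $q_h=\kappa^2h$. In general, the moment bound for $X^0$ gives $q_h(x)\le4C_0^2(1+|x|)^2h$ for a suitable $C_0$. This proves the envelope property.

Finally, $V^{g_h^+}-V^{g_h^-}$ is at most the supremum of $2\E e_h(X_{T-h})$ over all admissible actions, which is bounded using \eqref{eq:moment}. When $e_h$ is constant, the difference is $2e_h$.
\end{proof}

\section{Proof of the local volume bound}\label{app:local}
We follow the route from doubling to Muckenhoupt weights introduced by Garofalo and Lin \cite{GL}.

The input is the space-like doubling theorem of \cite{EFV}, in the following form. Let $w$ be a strong solution of
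\[
 |\partial_sw+\operatorname{div}(\mathbf a\nabla w)|\le C_1(|w|+|\nabla w|)\qquad\text{on }[0,16]\times B_4,
\]
where $\mathbf a(s,x)$ is symmetric, uniformly elliptic, and Lipschitz. If $\iint w^2\le\Theta\int_{B_1}w(0,\cdot)^2$, then
\[
 \int_{B_{2r}}w(0,\cdot)^2\le C\int_{B_r}w(0,\cdot)^2,\qquad0<r\le\tfrac12 .
\]
The constant depends only on $\Theta$, $C_1$, $d$, and the ellipticity and Lipschitz constants. Cylinder estimates such as \eqref{eq:RH} below also go back to \cite{EFV}; we derive the version that we need.

\begin{proof}[Proof of Proposition~\ref{prop:small}(a)]
Let $w=v-b$ with $b\in[0,1]$. Every constant below is uniform in $b$. The second-order part of $\mathcal H$ is linear with continuous coefficients, so $w$ is locally in $W^{1,2}_p$ before time $T$ for every finite $p$ \cite{CKS}. Since $|H(s,x,p)|\le C(1+|x|)|p|$ and $\Sigma$ is locally Lipschitz, $w$ satisfies the above differential inequality locally, with $\mathbf a=\Sigma/2$.

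Choose a ball $B^*$ of radius at least one that contains $K$ in its interior and on which $v(t,\cdot)$ is not constant. Then $\|w(t,\cdot)\|_{L^2(B^*)}$ is bounded below uniformly in $b$. For $x\in B^*$ and $r\le r_*:=\min\{1,\sqrt{(T-t)/2}\}$, set
\[
 \mathsf m(x,r)=\Bigl(\frac1{|B_r|}\int_{B_r(x)}w(t,y)^2\,dy\Bigr)^{1/2},\qquad
 \mathsf M(x,r)=\max_{[t,t+r^2]\times\overline B_r(x)}|w| .
\]
Rescale $[t,(t+T)/2]$ to $[0,16]$, and rescale the ball of radius $\operatorname{diam}B^*$ about $x$ to $B_1$. The doubling theorem then applies with one value of $\Theta$ for all $x$ and $b$. Iterating it gives $c,q>0$ such that
\begin{equation}\label{eq:doubling}
 \mathsf m(x,r)\ge c(r/R)^q\,\mathsf m(x,R),\qquad \mathsf m(x,R)\ge cR^q,\qquad0<r\le R\le r_* .
\end{equation}

Given $(x,r)$, choose $R\in[r,r_*]$ to maximize $R^{-q}\mathsf M(x,R)$. We claim that $\mathsf M(x,R)\le C\mathsf m(x,R)$. Otherwise there are such choices $(x_j,b_j,R_j)$ with $\mathsf m/\mathsf M\to0$. Since $\mathsf M\le1$, \eqref{eq:doubling} forces $R_j\to0$. Consider
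\[
 w_j(s,y)=\frac{v(t+R_j^2s,x_j+R_jy)-b_j}{\mathsf M(x_j,R_j)} .
\]
The maximum of $|w_j|$ on $[0,1]\times\overline B_1$ is one. By the choice of $R_j$, we have $|w_j|\le\rho^q$ on $[0,\rho^2]\times\overline B_\rho$ for $1\le\rho\le r_*/R_j$.

Interior estimates for the backward equation hold up to $s=0$. A subsequence of $(w_j)$ therefore converges locally uniformly on $[0,\infty)\times\R^d$. The limit is a nonzero solution of a constant-coefficient backward heat equation, has polynomial growth, and vanishes on $\{0\}\times B_1$. Derivative estimates on large cylinders show that it is a polynomial. It thus vanishes at $s=0$, and by the equation so do all its time derivatives there. The limit is then zero, a contradiction.

The claim, the choice of $R$, and \eqref{eq:doubling} give
\begin{equation}\label{eq:RH}
 \mathsf M(x,r)\le(r/R)^q\,\mathsf M(x,R)\le C\mathsf m(x,r).
\end{equation}
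Cover $K$ by finitely many cubes in $B^*$ of diameter at most $r_*$. By \eqref{eq:doubling} and \eqref{eq:RH}, the supremum of $w(t,\cdot)^2$ on any of their subcubes is at most a fixed multiple of its average. A weight with this reverse H\"older property belongs to a Muckenhoupt class $A_p$, with $p$ and the $A_p$ constant controlled by that multiple and $d$ \cite{CF}. We may take $p\ge3$. The averages of $w(t,\cdot)^2$ on the covering cubes are bounded below by \eqref{eq:doubling}, so the $A_p$ inequality gives
\[
 \int_K|w(t,x)|^{-\theta_0}\,dx\le C,\qquad\theta_0=\frac2{p-1}.
\]
Take $b=1-\delta$ and apply Markov's inequality.
\end{proof}

\end{document}
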